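# On Differentially Private Subspace Estimation from Rounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** If well-spread points lie exactly in a $k$-dimensional subspace of $\mathbb R^d$, the subspace can be learned privately from a number of points independent of $d$. Tsfadia (2024) showed that when the points may be at distance $\gamma$ from the subspace, the sample complexity for constant $k$ becomes $\tilde\Theta(1+\gamma\sqrt d)$. We determine how far this rate can be improved when the deviation is round-off error.

Suppose that the coordinates are stored on a grid of step $\gamma/\sqrt d$, and that in each coordinate fewer than $\tau$ points are tied or rounded the wrong way. For $k\ge2$ and $1\le\tau\le\gamma\sqrt d$, we prove that the sample complexity is
$$(\tau\gamma^2d)^{1/3},$$
up to factors polynomial in $k$ and in logarithms. Thus rounding to the nearest grid point lowers the rate from $\gamma\sqrt d$ to $(\gamma\sqrt d)^{2/3}$, and no further. The threshold $\gamma\approx1/\sqrt d$ for dimension-free estimation does not move, and adversarial tie-breaking alone restores the rate $\gamma\sqrt d$. We also obtain the tight rate $(\tau d)^{1/3}$ for privately averaging the signs of an unknown low-rank matrix.

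## 1 Introduction

Differential privacy (DP) [DMNS06] typically costs a factor $\sqrt d$ in sample size on $d$-dimensional data, and in the worst case this cost is unavoidable [BUV14]. Exact low-dimensional structure can remove it. However, data are stored with finitely many bits, and rounding destroys exact linear structure.

**Example: DP averaging.** Identical points remain identical after deterministic rounding, so their average can be released with a sample size independent of $d$. If the points are only $\gamma$-close to each other, constant accuracy requires $\tilde\Theta(1+\gamma\sqrt d)$ points [TCKMS22, PTU24]. In this example round-off is harmless, while a general perturbation of the same size is not.

**DP subspace estimation.** Distinct points of a subspace are rounded differently, so the stored matrix usually has full rank. The singular-value gaps of Tsfadia [Tsf24] treat this error like any other perturbation. Yet the error is a function of the low-rank matrix, and an algorithm could hope to exploit that.

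**Question 1.1.** *How many points are needed to estimate a subspace privately when the data leave it only because of rounding?*

### 1.1 Motivation: Finite Precision

A main conclusion of [Tsf24] is that dimension-free estimation requires a gap of order $1/\sqrt d$. That paper notes that this is demanding for its intended application, private gradient descent, and asks whether training could be arranged to bring gradients closer to a subspace. Question 1.1 concerns the best possible outcome of such an effort, in which the gradients have rank exactly $k$ and only the number format is imperfect.

### 1.2 Subspace Estimation

A dataset is a matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$ and entries $x_i^j$. We use the accuracy measure of [DTTZ14, Tsf24].

**Definition 1.2 (Usefulness).** A rank-$k$ orthogonal projection $\Pi$ is *$\alpha$-useful* for $X$ if $\|\Pi X^T\|_F^2\ge\max_{\Pi'}\|\Pi'X^T\|_F^2-\alpha n$, where $\Pi'$ ranges over rank-$k$ orthogonal projections.

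### 1.3 Prior Works

Dwork, Talwar, Thakurta and Zhang [DTTZ14] showed that a $0.001$-useful projection requires $\tilde\Omega(k\sqrt d)$ points in general. For well-spread points exactly in a subspace, $\tilde O(k)$ points suffice [SS21, AL22].

Tsfadia [Tsf24] interpolated between these cases. In terms of $\gamma_1=(\sum_{i>k}\sigma_i^2)^{1/2}/\sigma_k$, he proved an upper bound $\tilde O(k+\gamma_1k^2\sqrt d)$ and a lower bound $\tilde\Omega(\gamma_1\sqrt{kd})$. He also gave bounds in terms of $\sigma_{k+1}/\sigma_k$.

Rounding with step $\gamma/\sqrt d$ gives $\gamma_1=O(\gamma\sqrt k)$, so his estimator uses $\tilde O(k+\gamma k^{2.5}\sqrt d)$ points. We know of no earlier bound for rounded data with a smaller exponent of $d$. His lower bound does not address round-off, since its hard instances deviate from their subspace by entries of order $1/\sqrt d$, which is $1/\gamma$ grid steps.

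### 1.4 Defining Rounded Datasets

**Definition 1.3 (Rounded dataset).** Let $\tau\ge1$ be an integer. A dataset $X=(\gamma/\sqrt d)Z$ with $Z\in\mathbb Z^{n\times d}$ is *$(k,\gamma,\tau)$-rounded* if there is a rank-$k$ matrix $A$, with unit-norm rows and $\sigma_k^2(A)\ge0.01n/k$, such that:

1. every entry of $Z-(\sqrt d/\gamma)A$ has absolute value at most $1$;
2. in each column, fewer than $\tau$ of these entries have absolute value at least $1/2$.

The condition on $\sigma_k$ is the standing assumption of [Tsf24]. The case $\tau=1$ is rounding to the nearest grid point without ties. The case $\tau>n$ allows every entry to be rounded up or down arbitrarily. Intermediate values cover data that were slightly perturbed before rounding, so that a few entries in each column crossed a rounding boundary.

We also consider the coarsest format.

**Definition 1.4 (One-bit dataset).** A dataset $X=Z/\sqrt d$ with $Z\in\{-1,1\}^{n\times d}$ is *$(k,\tau)$-one-bit* if there is a matrix $A$ of rank at most $k$ such that each column has fewer than $\tau$ entries with $z_i^jA_i^j\le0$.

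A mechanism knows the parameters and the format, but not $A$. Privacy is required on all inputs.

### 1.5 Our Results

#### 1.5.1 Our Upper Bounds

**Theorem 1.5.** There is an absolute constant $c$ such that the following holds. Let $\alpha,\delta\in(0,1/2]$, $\varepsilon\in(0,1]$, $k\le d$, $\gamma\le k^{-3/2}/120$ and $1\le\tau\le\gamma\sqrt d$. Put $L=k\ln(2nd/\delta)/(\alpha\varepsilon)$, and suppose that
$$n\ge L^c\,(\tau\gamma^2d)^{1/3}.$$
Then there are $(\varepsilon,\delta)$-DP mechanisms which, on every $(k,\gamma,\tau)$-rounded dataset:

1. estimate $\frac1n\sum_ix_i$ within $\ell_2$ distance $\alpha$, with probability at least $1-\alpha$;
2. output an $\alpha$-useful rank-$k$ projection, with probability at least $0.9$.

The same holds for $(k,\tau)$-one-bit datasets, with $\gamma=1$.

#### 1.5.2 Our Lower Bounds

**Theorem 1.6.** Let $k\ge2$, $\gamma\le10^{-3}$ and $1\le\tau\le\gamma\sqrt d$. Let $d\ge10^6k^2$ be a multiple of $4$, and let $n$ be a multiple of $k$. Suppose that a $(1,\frac1{50n})$-DP mechanism outputs a $0.001$-useful rank-$k$ projection with probability at least $0.1$ on every $(k,\gamma,\tau)$-rounded dataset. Then
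$$n\ln n=\Omega\Big(\big(k^2(k+\tau)\gamma^2d\big)^{1/3}\Big).$$

**Theorem 1.7.** Let $n\ge2$ and $1\le\tau\le\sqrt d$. Suppose that a $(1,\frac1{50n})$-DP mechanism estimates the average of every $(2,\tau)$-one-bit dataset within distance $0.1$, with probability at least $0.1$. Then $n\ln n=\Omega((\tau d)^{1/3})$.

For $\tau=1$, Theorem 1.7 is essentially the known consequence of the Boneh–Shaw code [BS98, BNS16]. We include it to show that the one-bit upper bound is tight.

#### 1.5.3 Implications

The table gives the sample complexity for constant $k\ge2$, constant accuracy, $\varepsilon=1$, inverse-polynomial $\delta\le\frac1{50n}$ and $\gamma\sqrt d\ge1$. Logarithmic factors are omitted.

| Data | Sample complexity | Upper bound | Lower bound |
|---|---|---|---|
| Nearest rounding, no ties | $(\gamma\sqrt d)^{2/3}$ | Theorem 1.5 | Theorem 1.6 |
| Fewer than $\tau\le\gamma\sqrt d$ exceptions per column | $(\tau\gamma^2d)^{1/3}$ | Theorem 1.5 | Theorem 1.6 |
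| Arbitrary rounding | $\gamma\sqrt d$ | [Tsf24] | Theorem 1.6 |
| One-bit data (averaging), $\tau\le\sqrt d$ | $(\tau d)^{1/3}$ | Theorem 1.5 | Theorem 1.7 |

There are three consequences for the results of [Tsf24].

- **The threshold cannot be improved.** Dimension-free estimation needs $\gamma\lesssim1/\sqrt d$ even for exactly low-rank data that are rounded correctly. Our hard instances have entries $O(1/\sqrt d)$, so this means about $\frac12\log_2d$ bits per entry.
- **The rate can be improved.** At any fixed precision with $\gamma$ small, the exponent of $d$ is $1/3$ rather than $1/2$.
- **The improvement depends on the rounding rule.** Every exception in our hard instances is an exact tie. So the rate $\gamma\sqrt d$ is necessary even when each entry is rounded to *a* nearest grid point.

### 1.6 Other Related Work

Bun, Nissim and Stemmer [BNS16] used the Boneh–Shaw code to show that privately learning $d$ thresholds at once needs $\tilde\Omega(d^{1/3})$ examples. Their general upper bound grows as $\sqrt d$. In their setting each record includes the point at which the concepts are evaluated. In ours, both factors of the low-rank matrix are hidden.

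Recent work on private PCA adapts to a sampling model [CXZ24, DS26] or to coherence [LNEN26]. Gaucher et al. [GLSUZ26] show that an unknown $k$-dimensional structure does not help private mean estimation when $n\ll k$. To our knowledge, none of these works exploits quantization.

### 1.7 Limitations and Future Directions

Our mechanisms are not computationally efficient, and the factor $L^c$ is large. The results determine the exponents of $d$, $\gamma$ and $\tau$, but not those of $k$, $\alpha$ and $\varepsilon$. We do not know whether the exponent $1/3$ can be attained in polynomial time.

### 1.8 Paper Organization

Section 2 outlines the proofs and credits the ideas they use. Section 3 lists standard facts. Sections 4 and 5 prove the upper and lower bounds.

## 2 Techniques

### 2.1 Upper Bounds

Up to exceptions, $z_i^j=Q(\langle y_i,w_j\rangle)$ for a quantizer $Q$ and vectors $y_i,w_j\in\mathbb R^k$. Suppose first that the $y_i$ were known. For each column we could sample a function $y\mapsto Q(\langle y,w\rangle)$ that fits it, and average this function over a *public* distribution resembling the $y_i$.

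Heuristically, about $\tau$ rows influence the sampled function, and each moves the result by about $1/n$ grid steps. A typical row therefore affects $\tau d/n$ columns and has $\ell_2$ influence $\sqrt{\tau d/n^3}$. We can afford noise of $1/\gamma$ steps per column, which gives $n^3\approx\tau\gamma^2d$. Three obstacles remain.

**The factorization is hidden.** The data do not determine the $y_i$, and there are too many $w_j$ to select privately. We instead select $\tilde O(n/E)$ anchor columns, for a parameter $E$ slightly larger than $\tau$, together with the combinatorial type of their hyperplane arrangement. Each row can then locate itself in this arrangement well enough that *every* column is explained with at most $E$ errors. The construction uses sign-pattern counting as in [AFR85], random sampling as in [HW87], and a barycentric spanner [AK04].

**The selected arrangement misfits some rows.** These rows may be far more numerous than $E$, and they cannot recognize themselves. We repeatedly find a weighting of the rows under which some column is poorly explained, and delete rows according to it. When no such weighting remains, boosting explains every column. This is a private use of hard-core measures [Imp95, BHK09]. Deleting hard cores to make boosting resilient appears in [FMM22].

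**Some rows are not typical.** Alongside each noisy release we run a random audit, which deletes each row with probability at least proportional to its privacy cost. Paying for privacy by deletion goes back to private set cover [GLMRT10]; see also [KMS21, FZ21]. The audit is related to the boundary wrapper of Cohen and Lyu [CL23]. Audits also correct the public distribution, with entropy measuring progress as in [HR10].

### 2.2 Lower Bounds

A complex line in $\mathbb C^{d/2}$ is a real plane. We place the points on its unit circle with slightly different phases. As one coordinate of the line turns through half a circle, the points cross each of $O(1/\gamma)$ rounding boundaries one after another. This produces the ordered structure of the Boneh–Shaw code [BS98] from exactly low-rank data.

Points with equal phases reach a boundary together, and we break their ties in random order. Within such a block the columns resemble a Tardos code [Tar08]. Blocks of size about $\tau/k$ interpolate between the two codes.

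As in [DTTZ14, PTU24, Tsf24], we use many constant columns and several independent groups of points. A fixed reference block lets us read each line off the projection.

## 3 Preliminaries

Two datasets are neighbors if they differ in one row. A mechanism $\mathsf M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathsf M(X)\in S]\le e^\varepsilon\Pr[\mathsf M(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$. We use basic composition and post-processing freely.

For a distribution $\omega$ and a function $h$, write $\omega(h)=\mathbb E_{u\sim\omega}h(u)$. Sign patterns take values in $\{-,0,+\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Fact 3.1 (Exponential mechanism [MT07]).** Sample one of $M$ candidates with probability proportional to $e^{\beta S(a)}$. With probability at least $1-\eta$, its score is within $\beta^{-1}\ln(M/\eta)$ of the maximum. If $S$ has sensitivity $1$, the sample is $2\beta$-DP.

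**Fact 3.2 (Sanitization [BLR08]; see [DR14, §4.1]).** Fix $M$ functions from a finite set $\mathcal U$ to $[-1,1]$. There is an $\varepsilon$-DP algorithm which, given $n$ elements of $\mathcal U$, outputs a distribution matching all $M$ empirical averages within $\eta$, with probability at least $1-\eta$. It needs only $n\ge C(\ln|\mathcal U|\ln(2M)+\ln(1/\eta))/(\varepsilon\eta^3)$, for an absolute constant $C$.

**Fact 3.3 (Sign patterns [Mat02, §6.2]).** Any $M$ real polynomials of degree at most $D$ in $N$ variables have at most $(50D(M+N))^N$ sign patterns.

**Fact 3.4 (Oriented matroids [BLSWZ99, Ch. 3]).** If $v_1,\dots,v_M$ span $\mathbb R^r$, then the signs of all determinants $\det(v_{l_1},\dots,v_{l_r})$ determine the set $\{(\operatorname{sgn}\langle v_l,x\rangle)_{l\le M}:x\in\mathbb R^r\}$.

**Fact 3.5 (Maximum entropy [Csi75]).** Let $\omega$ maximize the entropy $\mathrm{Ent}$ over a closed convex set of distributions on a finite domain. For every $\omega'$ in that set and every event $D$,
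$$\mathrm{Ent}(\omega)-\mathrm{Ent}(\omega')\ge\mathrm{KL}(\omega'\|\omega)\ge\big(\sqrt{\omega(D)}-\sqrt{\omega'(D)}\big)^2.$$
The second inequality is the usual comparison with Hellinger distance.

**Fact 3.6 ([Bha97, §X.1]).** Positive semidefinite matrices $M,N$ satisfy $\|M^{1/2}-N^{1/2}\|\le\|M-N\|^{1/2}$ in spectral norm.

## 4 Upper Bounds

Our mechanisms work with the integer matrix $Z$. An input that is not on the grid is first rounded row by row.

### 4.1 Base Algorithms

A *removal process* keeps a secret set $\mathcal A$ of active rows, initially $[n]$, and runs for a bounded number of rounds. The messages published so far specify the next round through:

- a finite set of candidates $a$;
- a score $S_{\mathcal A}(a)$ that depends only on the active rows;
- numbers $\rho_i(a)\in[0,1]$ that depend only on $a$ and $z_i$.

These must satisfy
$$\big(S_{\mathcal A}(a)-S_{\mathcal A\setminus\{i\}}(a)\big)^2\le\rho_i(a)\qquad\text{for all }\mathcal A\ni i.\tag{1}$$

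A *draw* is a candidate sampled with probability proportional to $e^{\beta S_{\mathcal A}(a)}$. To *charge* $a$ is to publish fresh uniform numbers $\upsilon_1,\dots,\upsilon_n\in[0,1]$ and silently remove every row with $\upsilon_i<\rho_i(a)$. There are two kinds of rounds.

**Open round.** Draw $a$, publish it, and charge it.

**Audited round.** The earlier messages also specify a real function $F$ on the candidates and a number $\sigma>0$. Put
$$\mathsf H(a,b)=1-\exp\big(-(F(a)-F(b))^2/(8\sigma^2)\big).$$
Make three independent draws $a_0,a,b$, and publish $F(a_0)+\mathcal N(0,\sigma^2)$. With probability $\mathsf H(a,b)/2$, perform an *audit*: publish $(a,b)$ and charge $a$. Otherwise publish $\bot$.

**Lemma 4.1.** There is an absolute constant $c_1$ such that, for $\varepsilon\le1$, $\delta\le1/2$ and $\beta\le\varepsilon/(c_1\ln(2/\delta))$, the transcript of every removal process is $(\varepsilon,\delta)$-DP, regardless of the number of rounds.

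*Proof.* Fix $i$. We compare the process with the one that starts from $[n]\setminus\{i\}$. A given transcript determines the same active rows other than $i$ in both processes. It also determines whether row $i$ has been removed, and after that happens the two processes act identically.

**One round.** Fix a history that has not removed $i$. Let $p$ and $q$ be the laws of the next message with and without row $i$, and let $K$ be the event that the message removes $i$. We claim that
$$|\ln(p/q)|\le6\beta,\qquad\chi^2(p\|q):=\mathbb E_q(p/q-1)^2=O(\beta^2)\,q(K).\tag{2}$$

Write $\rho=\rho_i$, and let expectations refer to independent draws without row $i$. Including row $i$ multiplies the probability of $a$ by $t(a)=e^{f(a)}/\mathbb Ee^f$, where $f(a)^2\le\beta^2\rho(a)$ by (1). Hence
$$|\ln t(a)|\le2\beta,\qquad(t(a)-1)^2=O(\beta^2)(\rho(a)+\mathbb E\rho).$$
A round uses at most three draws, so the first part of (2) holds. In an open round $q(K)=\mathbb E\rho$, so the second part holds too.

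In an audited round, $q(K)=G/2$, where $G=\mathbb E[\rho(a)\mathsf H(a,b)]$. If $N_a$ is the density of $\mathcal N(F(a),\sigma^2)$, then $\mathsf H(a,b)=\frac12\int(\sqrt{N_a}-\sqrt{N_b})^2$. Therefore $\mathsf H(a,b)\le2\mathsf H(a',a)+2\mathsf H(a',b)$ for every $a'$. Multiplying by $\rho(a')$ and averaging gives $\mathbb E\rho\cdot\mathbb E\mathsf H\le4G$. It follows that
$$\mathbb E\big[(t(a)-1)^2\mathsf H(a,b)\big]=O(\beta^2)G.\tag{3}$$

The noisy value has density $\bar N=\mathbb EN_a$ without row $i$. Since $\mathbb Et=1$, including the row changes this density by $\mathbb E[(t(a)-1)(N_a-N_b)]$. By Cauchy–Schwarz, the square of the change is at most
$$4\bar N\cdot\mathbb E\big[(t(a)-1)^2(\sqrt{N_a}-\sqrt{N_b})^2\big].$$
Dividing by $\bar N$, integrating and using (3) bounds the $\chi^2$-divergence of the noisy value by $O(\beta^2)G$.

For the audit message, the outcomes $(a,b)$ contribute $\frac12\mathbb E[(t(a)t(b)-1)^2\mathsf H(a,b)]$. This is $O(\beta^2)G$ by (3) and symmetry. The outcome $\bot$ has probability at least $1/2$, so by Cauchy–Schwarz it contributes no more than the other outcomes together. The noisy value and the audit message are independent, and $1+\chi^2$ is multiplicative over independent parts. The charging coins add no divergence. This proves (2).

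**All rounds.** Let $\lambda=c'/\beta$ for a small absolute constant $c'$. For large $c_1$ we have $\lambda\ge1$. Let $\theta\in\{\lambda,-\lambda\}$ and $r=p/q$. By (2) and Taylor's theorem,
$$\tfrac12\le r^\theta\le1+\theta(r-1)+2\lambda^2(r-1)^2.$$
Consequently, if $c'$ is small enough,
$$\mathbb E_q[r^\theta(2-\mathbf 1_K)]\le2+4\lambda^2\chi^2(p\|q)-q(K)/2\le2.$$

Let $\mathcal L$ be the likelihood ratio of the transcript so far. We have shown that $\mathcal L^\theta(1+\mathbf 1[i\text{ not yet removed}])$ is a supermartingale in the process without row $i$. So at the end, $\mathbb E\mathcal L^{\pm\lambda}\le2$ in that process.

By Markov's inequality, $\mathcal L<e^{-\varepsilon/2}$ has probability at most $2e^{-\lambda\varepsilon/2}$ without row $i$. Likewise $\mathcal L>e^{\varepsilon/2}$ has probability at most $2e^{-(\lambda-1)\varepsilon/2}$ with row $i$. For large $c_1$, both are at most $\delta/3$, so the two transcripts are $(\varepsilon/2,\delta/3)$-indistinguishable. Datasets that differ in row $i$ share the process without that row, and $(1+e^{1/2})/3<1$. The lemma follows. ∎

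### 4.2 Key Property: A Short List of Charts

Call a dataset *valid* if it is rounded or one-bit, with parameters as in Theorem 1.5. In the rounded case let $Q(x)=\lfloor x+1/2\rfloor$, and let $\mathcal T$ be the set of half-integers in $[-d-1,d+1]$. In the one-bit case let $Q(x)=1$ for $x\ge0$ and $Q(x)=-1$ otherwise, and let $\mathcal T=\{0\}$.

Every valid dataset has vectors $y_i,w_j\in\mathbb R^k$, with $\|y_i\|\le1$ and $\|w_j\|\le\sqrt d/\gamma\le d$, such that each column has fewer than $\tau$ entries with $z_i^j\ne Q(\langle y_i,w_j\rangle)$. In the one-bit case, rescale any factorization of $A$. In the rounded case, factor $(\sqrt d/\gamma)A$ using an orthonormal basis of its row space. This also gives
$$\sum_jw_jw_j^T=\frac d{\gamma^2}I,\qquad\sum_iy_iy_i^T\succeq\frac{0.01n}kI,\qquad|z_i^j-\langle y_i,w_j\rangle|\le1.\tag{4}$$
Fix $\Delta=200k^{3/2}$ and $\kappa=1/(200k)$.

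**Definition 4.2.** A *chart* consists of a finite set $\mathcal U$, an encoder $\phi:\mathbb Z^d\to\mathcal U$, and a finite nonempty class $\mathcal C$ of integer-valued functions on $\mathcal U$. Write $u_i=\phi(z_i)$. The chart *$E$-fits* a set $\mathcal I\subseteq[n]$ if there are $c_1,\dots,c_d\in\mathcal C$ such that:

- **(F1)** for each $j$, at most $E$ rows $i\in\mathcal I$ have $c_j(u_i)\ne z_i^j$;
- **(F2)** $\sum_j\|c_j\|_\infty^2\le4kd/\gamma^2$;
- **(F3)** for all $j$, $c\in\mathcal C$ and $x\ge0$: if $|c(u_i)-c_j(u_i)|\le x$ for at least $(1-\kappa)n$ rows $i\in\mathcal I$, then $\|c-c_j\|_\infty\le\Delta(x+1)$.

Fitting depends only on the rows in $\mathcal I$ and passes to subsets. So the size of the largest fitted set, taken to be $0$ if there is none, has sensitivity $1$.

**Lemma 4.3.** There is a number $1\le\Lambda=O(k^4\ln^3(nd))$ such that, for every $32\tau\le E\le n$, some data-independent family $\Theta$ of charts has the following properties:

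1. $\ln|\Theta|\le\Lambda n/E$;
2. every chart in $\Theta$ has $\ln|\mathcal U|\le\Lambda$ and $\ln|\mathcal C|\le\Lambda$;
3. for every valid dataset, some chart in $\Theta$ $E$-fits $[n]$.

*Proof.* **Construction.** Let $\ell=\lfloor\log_2d\rfloor+1$ and $m=\lceil Ck\ln(nd)\,n/E\rceil$ for a large constant $C$. An *anchor* is a pair $(j,w)$ with $j\in[d]$, $w\in\mathbb R^k$ and $\|w\|\le d$. A *frame* consists of a margin $\xi>0$, a list $J_0$ of $k$ anchors, and lists $J_1,\dots,J_\ell$ of $m$ anchors each.

Each anchor $(j,w)$ and each $t\in\mathcal T$ give two equations, $\langle y,w\rangle=t$ and $\langle y,w\rangle=t-\xi$. A *label* $v$ names at most $k$ such equations, using their list positions, thresholds and types. If their normals are linearly independent, let $p_v$ be their solution of minimum norm. The empty label gives the origin. Let $\mathcal P_l$ be the set of labels that use only $J_0$ and $J_l$, and for which $p_v$ is defined and $\|p_v\|\le1$.

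A label $v$ is *admissible* for $z\in\mathbb Z^d$ if $|Q(\langle p_v,w\rangle)-z^j|\le2$ for all $(j,w)\in J_0$. Define $\phi(z)=(u^1,\dots,u^\ell)$, where $u^l$ is the admissible label $v\in\mathcal P_l$ with the fewest anchors $(j,w)\in J_l$ satisfying $Q(\langle p_v,w\rangle)\ne z^j$. Ties are broken in a fixed order. If some $\mathcal P_l$ has no admissible label, let every $u^l$ be the empty label.

Let $\mathcal U$ be the range of $\phi$. Let $\mathcal C$ consist of those functions $u\mapsto Q(\langle p_{u^l},w\rangle)$, for $l\in[\ell]$ and $w\in\mathbb R^k$, whose values lie in $[-d,d]$. Let $\Theta$ be the set of charts obtained from all frames.

**Counting.** A frame has $b=k+\ell m$ anchors, and there are $(nd)^{O(k)}$ labels. Hence $\ln|\mathcal U|=O(k\ln^2(nd))$. Applying Fact 3.3 to the affine functions $w\mapsto\langle p_v,w\rangle-t$ gives $\ln|\mathcal C|=O(k^2\ln(nd))$.

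Regard $\xi$ and the anchor vectors as $kb+1$ real variables. If the label $v$ names the system $Wy=\mathbf t$, then $p_v=q_v/D_v$, where
$$D_v=\det(WW^T),\qquad q_v=W^T\operatorname{adj}(WW^T)\,\mathbf t.$$
These are polynomials of degree at most $2k$. The chart is determined by the anchors' column indices and the signs of the following polynomials.

- The polynomials $D_v$ and $D_v^2-\|q_v\|^2$. Their signs determine the sets $\mathcal P_l$.
- The polynomials $\langle q_v,w\rangle-tD_v$, for anchor vectors $w$ and $t\in\mathcal T$. Their signs then determine $\phi$.
- All $(k+1)\times(k+1)$ determinants formed from the vectors $(q_v,-tD_v)$ and the standard basis of $\mathbb R^{k+1}$. By Fact 3.4, their signs determine the sign patterns of inner products with vectors whose last coordinate is positive. These are the patterns of $\langle p_v,w\rangle-t$ as $w$ ranges over $\mathbb R^k$, so they determine $\mathcal C$.

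There are $(nd)^{O(k^2)}$ such polynomials, each of degree $O(k^2)$. Fact 3.3 gives $\ln|\Theta|=O(k^3b\ln(nd))$. This proves the first two properties.

**A chart satisfying (F1).** Fix a valid dataset. We use only anchors of the form $(j,w_j)$. Choose $\xi$ so that no interval $(\langle y_i,w_j\rangle,\langle y_i,w_j\rangle+\xi)$ meets $\mathcal T$. Choose $J_0$ to maximize the absolute determinant of its $k$ vectors.

Let $r(y)=(Q(\langle y,w_j\rangle))_{j\le d}$ and $\mathcal R=\{r(y):\|y\|\le1\}$. By Fact 3.3, $\ln|\mathcal R|=O(k\ln(nd))$.

For any choice of $J_l$ and any row $i$, some $v\in\mathcal P_l$ has $r(p_v)=r(y_i)$ on the columns of $J_0$ and $J_l$. To see this, consider each of these anchors and each $t\in\mathcal T$. Impose $\langle y,w_j\rangle\ge t$ if $y_i$ satisfies it, and $\langle y,w_j\rangle\le t-\xi$ otherwise. The resulting polyhedron contains $y_i$. Its point of minimum norm is the minimum-norm solution of its tight constraints, so it is a suitable $p_v$. This label is admissible for $z_i$.

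We choose $J_1,J_2,\dots$ in turn, starting from $H_1=[d]$. Write $\mathrm{dist}_H$ for the fraction of columns in a set or list $H$ on which two vectors differ. If $H_l$ is empty, choose $J_l$ arbitrarily. Otherwise, sample its $m$ columns independently and uniformly from $H_l$. By the Chernoff bound, a fixed pair $r,r'\in\mathcal R$ violates
$$\mathrm{dist}_{H_l}(r,r')\le\frac E{8n}+2\,\mathrm{dist}_{J_l}(r,r')$$
with probability at most $e^{-mE/(64n)}$. So we can fix $J_l$ such that no pair violates it.

Put $\hat r_i=r(p_{u_i^l})$, which depends on no later list. By the definition of the encoder and the triangle inequality, $\mathrm{dist}_{J_l}(\hat r_i,r(y_i))\le2\,\mathrm{dist}_{J_l}(z_i,r(y_i))$. Summing over the rows gives
$$\sum_i\mathrm{dist}_{H_l}(\hat r_i,r(y_i))\le E/8+4\tau\le E/4.$$
Thus, for at least half of the columns $j\in H_l$, at most $E/2+\tau\le E$ rows have $\hat r_i^j\ne z_i^j$. For these columns set $c_j(u)=Q(\langle p_{u^l},w_j\rangle)$, and let $H_{l+1}$ consist of the others. Since $H_{\ell+1}$ is empty, (F1) holds.

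**Properties (F2) and (F3).** Both are immediate in the one-bit case. In the rounded case, (F2) follows from $\|c_j\|_\infty\le\|w_j\|+1/2$ and (4).

By Cramer's rule and the choice of $J_0$, every $w_j$ is a combination of the vectors of $J_0$ with coefficients in $[-1,1]$. Admissibility therefore gives, for all $j,l,l',i$ and all $u\in\mathcal U$,
$$|\langle p_{u^l}-p_{u^{l'}},w_j\rangle|\le5k,\qquad|\langle p_{u_i^l}-y_i,w_j\rangle|\le4k.$$
By (4), the second bound implies $\|p_{u_i^l}-y_i\|\le4k\gamma\le1/(30\sqrt k)$.

Let $c(u)=Q(\langle p_{u^l},w\rangle)$ satisfy the hypothesis of (F3), and put $w'=w-w_j$. The first bound implies
$$|c(u)-c_j(u)-\langle p_{u^l},w'\rangle|\le6k\qquad\text{for all }u\in\mathcal U.\tag{5}$$
By (4), the sum of $\langle y_i,w'\rangle^2$ over the rows in the hypothesis is at least $n\|w'\|^2/(200k)$. One of these rows has $|\langle y_i,w'\rangle|\ge\|w'\|/(15\sqrt k)$, and hence $|\langle p_{u_i^l},w'\rangle|\ge\|w'\|/(30\sqrt k)$. So (5) gives $\|w'\|\le30\sqrt k(x+6k)$. Applying (5) again,
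$$\|c-c_j\|_\infty\le31\sqrt k(x+6k)\le\Delta(x+1).\qquad∎$$

### 4.3 Averaging

We now prove part 1 of Theorem 1.5. Set
$$\eta=\frac{\alpha^2}{60\Delta^2},\quad\beta=\frac\varepsilon{3c_1\ln(2/\delta)},\quad T=4\lceil\log_2n\rceil+1,\quad E=\frac{40\tau(\Lambda+\ln(1/\eta))}{\varepsilon\eta^3},$$
$$g=\frac1\beta\Big(T\Lambda+\ln\frac{2d(T+1)^2(n+3d)}\eta\Big),\quad s=E+2\tau g,\quad B=\frac{2s}\eta,\quad\sigma=\frac\eta\gamma.$$

The quantities $\Lambda,\Delta,T,1/\eta$ and $B/\tau$ are bounded by fixed powers of $L$. So for a large constant $c$, the hypothesis on $n$ implies the requirement of Fact 3.2 in Step 2 below, as well as
$$n^3\ge1536\,\Delta^4\Lambda^2\eta^{-8}(B/\tau)^3\cdot\tau\gamma^2d.\tag{6}$$
Since $\gamma^2d\ge\tau^2$, this gives $E\le B\le\eta^2n/4$. Note also that $6\eta\le\kappa$.

**Algorithm 4.4 (RoundedAvg).**

1. **Select a chart** from $\Theta$ with the $\varepsilon/3$-DP exponential mechanism, scoring each chart by the size of the largest set it $E$-fits. Say that a function $h$ *errs* on row $i$ of column $j$ if $h(u_i)\ne z_i^j$. Let $\mathcal H$ be the set of pointwise medians of $T$-tuples from $\mathcal C$ whose members are pairwise within $2\Delta$ in $\|\cdot\|_\infty$.

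2. **Sanitize** $u_1,\dots,u_n$ using Fact 3.2, with privacy $\varepsilon/3$, accuracy $\eta$, and the functions $h/\|h\|_\infty$ for nonzero $h\in\mathcal H$. Call the output $\tilde\mu$. Let $\Omega$ be the set of distributions $\omega$ on $\mathcal U$ with $|\omega(h)-\tilde\mu(h)|\le5\eta\|h\|_\infty$ for all $h\in\mathcal H$.

3. **Clean.** Run open rounds until $\mathsf{stop}$ is drawn, for at most $n$ rounds. The candidate $\mathsf{stop}$ has score $E+g$ and $\rho_i=0$. The other candidates are tuples $a=(j,r,c^1,\dots,c^t)$, with $j\in[d]$, integers $0\le r,t\le T$, and $c^1,\dots,c^t\in\mathcal C$. Let $e_i$ count how many of these $t$ functions err on row $i$ of column $j$, and put
$$\rho_i(a)=\max\Big\{\min\{1,2^{e_i-r}\},\frac s{\eta n}\Big\},\qquad S_{\mathcal A}(a)=\min_{c\in\mathcal C}\sum_{i\in\mathcal A}\rho_i(a)\big(\mathbf 1[c(u_i)\ne z_i^j]-\eta\big).$$

4. **Release.** For $j=1,\dots,d$, let $\omega$ maximize entropy over $\Omega$, or be uniform if $\Omega$ is empty. Run an audited round with candidates $h\in\mathcal H$ and
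$$S_{\mathcal A}(h)=-\frac1\tau\sum_{i\in\mathcal A}\mathbf 1[h(u_i)\ne z_i^j],\qquad\rho_i(h)=\frac{\mathbf 1[h(u_i)\ne z_i^j]}{\tau^2},\qquad F(h)=\omega(h).$$
Call the published noisy value $o_j$. If a pair $(h,h')$ is audited, add to $\Omega$ the constraint $\omega(h\ne h')\le4B/n$.

5. **Output** $(\gamma/\sqrt d)(o_1,\dots,o_d)$.

**Privacy.** Steps 3 and 4 satisfy (1), and $\Omega$ depends only on published messages. Together these steps form a removal process, which is $(\varepsilon/3,\delta)$-DP by Lemma 4.1. By composition, the algorithm is $(\varepsilon,\delta)$-DP on all inputs.

**Utility.** Fix a valid dataset. By Lemma 4.3 and Fact 3.1, with probability at least $1-\eta$ the selected chart fits a set $\mathcal I$ with
$$n-|\mathcal I|\le(6/\varepsilon)\big(\Lambda n/E+\ln(1/\eta)\big)\le\eta^3n.$$
Condition on this event and on the success of Step 2. Fix witnesses $c_1,\dots,c_d$ for $\mathcal I$.

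Call a draw *good* if its score is within $g$ of the maximum. There are at most $n+3d$ draws, each among at most $2d(T+1)^2e^{T\Lambda}$ candidates. So all draws are good with probability at least $1-\eta$.

**Claim 4.5.** Outside an event of probability $2\eta$, if all draws of Step 3 are good, then that step removes at most $\eta n$ rows and ends with all scores at most $s$.

*Proof.* Call a round *productive* if it draws some $a\ne\mathsf{stop}$ of score at least $E$. In such a round let $W=\sum_{i\in\mathcal A}\rho_i(a)$, the expected number of rows removed. Then $W\ge S_{\mathcal A}(a)\ge1$. Substituting $c_j$ in the score and using (F1),
$$E\le S_{\mathcal A}(a)\le E+\sum_{i\in\mathcal A\setminus\mathcal I}\rho_i(a)-\eta W.$$
So the round removes at least $\eta W$ rows outside $\mathcal I$ in expectation.

There are at most $\eta^3n$ such rows. Hence the sum of $W$ over productive rounds has expectation at most $\eta^2n$. By Markov's inequality, except with probability $2\eta$, there are at most $\eta n$ productive rounds and they remove at most $\eta n$ rows.

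A good draw other than $\mathsf{stop}$ is productive. Thus $\mathsf{stop}$ is drawn within $n$ rounds, and at that point all scores are at most $E+2g\le s$. ∎

From now on, condition on the conclusion of Claim 4.5.

**Claim 4.6.** After Step 3, each column has some $h\in\mathcal H$ that errs on at most $s/\eta$ active rows.

*Proof.* Fix a column $j$. We build a candidate $(j,r,c^1,\dots,c^t)$, starting from $t=0$ and $r=\lceil\log_2n\rceil$. Let $V=\sum_{i\in\mathcal A}\min\{1,2^{e_i-r}\}$, and repeat the following:

- if $V>s/\eta$, increase $r$ by one;
- otherwise, if $t<T$, append a function $c$ that attains the minimum in the current score;
- otherwise, halt.

When we append $c$, we have $\sum_{i\in\mathcal A}\rho_i\le2s/\eta$. The score is at most $s$, so
$$\sum_{i\in\mathcal A}\rho_i\,\mathbf 1[c(u_i)\ne z_i^j]\le3s.\tag{7}$$

Consider the nonnegative potential $\Psi=\sum_{i\in\mathcal A}\sum_{x\le e_i-r}\min\{1,2^x\}$, where $x$ ranges over integers. Initially $\Psi\le2$. Increasing $r$ lowers $\Psi$ by $V>s/\eta$. Appending a function raises it by at most $6s$, by (7).

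So $r$ is increased at most $(2+6sT)\eta/s\le T/4$ times, and $r<T/2$ throughout. In particular every tuple we use is a legal candidate, and the procedure halts. At the end, at most $V\le s/\eta$ active rows have $e_i\ge r$. On every other active row a majority of the $T$ functions is correct, so their median is correct.

It remains to show that this median lies in $\mathcal H$. Since $\rho_i\ge s/(\eta n)$, (7) shows that each appended function errs on at most $3\eta n$ active rows. It therefore agrees with $c_j$ on at least
$$n-\eta^3n-\eta n-3\eta n-E\ge(1-\kappa)n$$
rows of $\mathcal I$. By (F3) it is within $\Delta$ of $c_j$, so the functions are pairwise within $2\Delta$. ∎

Call round $j$ of Step 4 *regular* if at most $2\eta n$ rows were removed before it in total, and all draws of rounds $1,\dots,j$ are good. The regular rounds form an initial segment. They have two properties.

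First, every $h$ drawn in a regular round errs on at most $s/\eta+\tau g\le B$ active rows. So it agrees with $c_j$ on at least $n-\eta^3n-2\eta n-B-E\ge(1-\kappa)n$ rows of $\mathcal I$. Each member of the tuple defining $h$ is within $2\Delta$ of $h$. Applying (F3) to that member gives
$$\|h-c_j\|_\infty\le2\Delta+\Delta(2\Delta+1)\le3\Delta^2.\tag{8}$$

Second, at the start of a regular round, $\Omega$ contains the empirical distribution of $(u_i)_{i\in\mathcal A}$. This distribution is within total variation $2\eta$ of the empirical distribution of all the $u_i$, so it satisfies the initial constraints. Each previously audited pair differs on at most $2B$ of the at least $n/2$ active rows, so it satisfies the added constraints too.

**Claim 4.7.** With probability at least $1-\eta$, the regular rounds remove at most $\eta n$ rows.

*Proof.* Let $x_0=16\Lambda B/(\eta^2n)$. Call an audit of $(h,h')$ *light* if $|F(h)-F(h')|\le6\Delta^2x_0$, and *heavy* otherwise. Each round has a light audit with probability at most
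$$\frac{(6\Delta^2x_0)^2}{16\sigma^2}\le\frac{3\Delta^4x_0^2\gamma^2}{\eta^2}.$$

By (8), a heavy audit in a regular round has $\omega(h\ne h')>x_0$. The new constraint forces this probability down to at most $4B/n\le x_0/4$. If the next round is regular, Fact 3.5 shows that the maximum entropy has dropped by at least $x_0/4$. The maximum entropy lies in $[0,\Lambda]$ and never increases. So the regular rounds contain at most $4\Lambda/x_0+1$ heavy audits.

Over its charging coins, an audit in a regular round removes at most $B/\tau^2$ rows in expectation. The expected total is therefore at most
$$\frac B{\tau^2}\Big(\frac{4\Lambda}{x_0}+1+\frac{3\Delta^4x_0^2\gamma^2d}{\eta^2}\Big)\le\frac{\eta^2n}4+B+\frac{768\Delta^4\Lambda^2(B/\tau)^3\,\tau\gamma^2d}{\eta^6n^2}\le\eta^2n,$$
where the last step uses (6). Markov's inequality proves the claim. ∎

*Proof of Theorem 1.5, part 1.* If all draws are good and the event of Claim 4.7 holds, then by induction every round is regular.

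Let $h$ be the draw behind $o_j$, and let $M_j=\max_i|z_i^j|$. Since $\omega\in\Omega$, the value $F(h)$ is within $6\eta\|h\|_\infty$ of $\frac1n\sum_ih(u_i)$. Moreover, $h$ errs on at most $2\eta n+B\le3\eta n$ of all the rows. With (8), this gives
$$\Big|F(h)-\frac1n\sum_iz_i^j\Big|\le9\eta\big(\|c_j\|_\infty+3\Delta^2+M_j\big).$$

We have $\sum_jM_j^2\le4kd/\gamma^2$, by (4) in the rounded case and trivially in the one-bit case. Together with (F2), this bounds the $\ell_2$ error of the output before noise by
$$9\eta(4\sqrt k+3\Delta^2)\le30\eta\Delta^2\le\alpha/2.$$
The scaled Gaussian noise has expected squared norm $\eta^2$. So its norm is at most $\sqrt\eta\le\alpha/2$, except with probability $\eta$. All the failure probabilities sum to at most $7\eta\le\alpha$. ∎

### 4.4 Subspace Estimator

*Proof of Theorem 1.5, part 2.* We use Gaussian reference points, as in [SS21, Tsf24]. Rows of valid datasets have norm at most $2$, so $\Sigma=X^TX/n$ has trace at most $4$. For a large constant $C$, set
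$$q=\lceil C(k/\alpha)^4\rceil,\qquad G=2\sqrt{2\ln(200nq)},\qquad\zeta=\frac1{100qG}.$$

For each $t\le q$, sample $\mathbf g_t\sim\mathcal N(0,I_d)$. Multiply each row $x_i$ by an independent random sign whose mean is $\langle x_i,\mathbf g_t\rangle/G$, clipped to $[-1,1]$. Run Algorithm 4.4 on the result, with accuracy $\zeta$ and privacy $(\varepsilon/q,\delta/q)$. Let $v_t$ be $G$ times its output. Finally, output the projection onto the top $k$ eigenvectors of $M=\frac1q\sum_tv_tv_t^T$.

For fixed coins, the sign changes map neighbors to neighbors, so the mechanism is $(\varepsilon,\delta)$-DP. Sign changes also preserve validity. After increasing $c$, part 1 applies to every call, and $n\ge400q/\zeta^2$.

With probability at least $0.99$ no clipping occurs. The $t$-th signed average then has mean $\Sigma\mathbf g_t/G$ and expected squared deviation at most $4/n$. By Markov's inequality and part 1, with probability at least $0.97$ overall,
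$$\|v_t-\Sigma\mathbf g_t\|\le2G\zeta\le1/q\qquad\text{for all }t.$$
In addition, $\mathbb E\|\Sigma\mathbf g_t\|\le4$ and
$$\mathbb E\Big\|\frac1q\sum_t\Sigma\mathbf g_t\mathbf g_t^T\Sigma-\Sigma^2\Big\|_F^2\le\frac{3(\operatorname{tr}\Sigma^2)^2}q\le\frac{768}q.$$
Two more applications of Markov's inequality give $\|M-\Sigma^2\|=O(q^{-1/2})$ with probability at least $0.9$. By Fact 3.6, $\|M^{1/2}-\Sigma\|=O(q^{-1/4})$, which is at most $\alpha/(2k)$ for large $C$.

The output $\Pi$ maximizes $\operatorname{tr}(\Pi M^{1/2})$. Hence $\operatorname{tr}(\Pi\Sigma)$ is within $\alpha$ of its maximum, so $\Pi$ is $\alpha$-useful. ∎

## 5 Lower Bounds

The notation in this section is independent of Section 4.

### 5.1 A Tracing Lemma

Fix integers $m\ge2$, $1\le h\le m$ and $N\ge1$. Split $[m]$ into consecutive *blocks* with sizes between $h$ and $2h-1$. Let $b(i)\ge1$ be the index of the block containing $i$.

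We sample a *level vector* $\lambda\in\{0,\dots,N\}^m$ as follows.

1. Order $[m]$ block by block, using a uniformly random order within each block.
2. Starting from the zero vector, make $N$ passes through this order, raising one coordinate by $1$ at each step. This is a walk of $P=Nm$ steps.
3. Independently choose a time $t$ from the distribution $\mu$ with $\mu(0)=\mu(P)=1/3$ and $\mu(t)=1/(3(P-1))$ for $0<t<P$. Let $\lambda$ be the state after $t$ steps.

Let $\mathrm{end}(\lambda)$ be $1$ if $t=0$, be $-1$ if $t=P$, and be $0$ otherwise. Write $\lambda_{-i}$ for $\lambda$ without coordinate $i$.

**Lemma 5.1.** There are functions $s_1,\dots,s_m$ with $\sum_is_i(\lambda)=3\,\mathrm{end}(\lambda)$ and the following property. Let $\lambda^1,\dots,\lambda^D$ be independent level vectors. If $f\in[-1,1]^D$ is a function of $(\lambda_{-i}^j)_{j\le D}$ and of independent randomness, then
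$$\Pr\Big[\sum_jf_js_i(\lambda^j)\ge\frac Dm\Big]\le\exp\Big(-\frac{hD}{24N^2m^3\ln(em)}\Big).$$

*Proof.* Define
$$\tilde s_i=\frac{\mathbf 1[\text{step }t+1\text{ raises }i]-\mathbf 1[\text{step }t\text{ raises }i]}{\mu(t)},\qquad s_i(\lambda)=\mathbb E[\tilde s_i\mid\lambda],$$
where steps $0$ and $P+1$ raise nothing. The time $t$ is the sum of the coordinates of $\lambda$. Summing over $i$ therefore gives the identity.

For any function $G$ and any fixed order, the mean of $\tilde s_iG(\lambda_{-i})$ over $t$ is a sum over the steps that raise $i$. Each term is the value of $G$ before the step minus its value after. Such a step does not change $\lambda_{-i}$, so $\mathbb E[s_i\mid\lambda_{-i}]=0$.

Write $s_i=(p^+-p^-)/\mu(t)$, where $p^+$ and $p^-$ are the conditional probabilities, given $\lambda$, of the two events above. Then $|s_i|\le3P$.

Let $h'$ be the size of the block of $i$. Suppose step $t+1$ is the $l$-th step of that block in its pass. Then $p^+=1/(h'-l+1)$ with probability $(h'-l+1)/h'$, and $p^+=0$ otherwise. At all other times $p^+=0$. Hence
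$$\sum_t\mathbb E[(p^+)^2\mid t]=\frac N{h'}\sum_{l=1}^{h'}\frac1l\le\frac{N\ln(em)}h.$$
Reversing time gives the same bound for $p^-$. Since $1/\mu(t)\le3P$,
$$\mathbb Es_i^2\le v:=6N^2m\ln(em)/h.$$

Put $x=1/(2mv)$. Since $v\ge6N^2$, we have $|xs_i|\le1$. Condition on all the $\lambda_{-i}^j$ and on the extra randomness. This fixes $f$ and leaves the level vectors independent. Using $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of $\exp(x\sum_jf_js_i(\lambda^j))$ is at most
$$\prod_j\big(1+x^2\,\mathbb E[s_i(\lambda^j)^2\mid\lambda_{-i}^j]\big).$$
These factors are independent, so the unconditional expectation is at most $e^{x^2vD}$. Markov's inequality bounds the probability by $e^{-xD/m+x^2vD}=e^{-D/(4m^2v)}$. ∎

### 5.2 Rounded Data

We prove Theorem 1.6. Put
$$K=\lfloor k/2\rfloor,\qquad m=2n/k,\qquad D=d/4,\qquad h=\min\{m,\max\{1,\lfloor\tau/k\rfloor\}\}.$$
Identify $\mathbb R^d$ with $\mathbb C^D\times\mathbb C^D$, and write $\mathsf e(\theta)=\cos\theta+\sqrt{-1}\sin\theta$. Let $\varphi_1,\dots,\varphi_{K+1}\in\mathbb C^D$ be orthonormal Fourier vectors.

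**Breakpoints.** Let $R=\sqrt2/\gamma$. Call $\theta$ a *breakpoint* if the real or imaginary part of $R\,\mathsf e(\theta)$ is a half-integer. The set of breakpoints is invariant under shifts by $\pi/2$.

Fix a non-breakpoint $\theta_0$, and let $\theta_1<\dots<\theta_N$ be the breakpoints in $(\theta_0,\theta_0+\pi)$. Then $1\le N\le4R+2\le6/\gamma$. They cut $[\theta_0,\theta_0+\pi]$ into arcs numbered $0,\dots,N$. Let $\zeta_l$ be the Gaussian integer nearest to $R\,\mathsf e(\theta)$ for $\theta$ inside arc $l$. By continuity, both $\zeta_{l-1}$ and $\zeta_l$ are within $1/2$ of $R\,\mathsf e(\theta_l)$ in each real coordinate.

**The hard instance.** Fix a sufficiently small $\iota>0$. For each $g\in[K]$ and $j\in[D]$, independently sample a level vector $\lambda^{gj}$ and a uniform sign $\chi_{gj}$. Assign an angle $\vartheta_{gj}$ according to where the walk stopped:

- at time $0$, use $\theta_0$, and at time $P$, use $\theta_0+\pi$;
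- at any other time when it has just completed block $b$ of pass $l$, use $\theta_l+(b+\frac12)\iota$;
- when it has raised some but not all of block $b$ in pass $l$, use $\theta_l+b\iota$.

Define the unit vectors
$$v_g=\Big(\frac{\varphi_g}{\sqrt2},\ \Big(\frac{\chi_{gj}\,\mathsf e(\vartheta_{gj})}{\sqrt{2D}}\Big)_{j\le D}\Big).$$
Let $\psi_i=0$ for odd $i$ and $\psi_i=\pi/2$ for even $i$. For each $(g,i)\in[K]\times[m]$, the matrix $A$ has the row $\mathsf e(\psi_i-b(i)\iota)\,v_g$. If $k$ is odd, add $n/k$ copies of $(\mathsf e(\iota)\varphi_{K+1},0)$.

We now specify $Z$. In the second half of row $(g,i)$, store $\chi_{gj}\,\mathsf e(\psi_i)\,\zeta_{\lambda_i^{gj}}$ in complex coordinate $j$. All other entries of $(\sqrt d/\gamma)A$ are deterministic, and we round them to the nearest integer. By avoiding finitely many values of $\iota$, we ensure that none of those entries is tied.

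Let $V\in\mathbb R^{k\times d}$ have the rows $v_g$ and $\sqrt{-1}\,v_g$ for $g\in[K]$, together with the extra vector if $k$ is odd.

**Claim 5.2.** With probability at least $0.99$, $\|VV^T-I\|\le0.01$. On this event $X$ is $(k,\gamma,\tau)$-rounded, $\sigma_k^2(A)\ge0.89n/k$, and $\|X-A\|_F\le\gamma\sqrt n/2$.

*Proof.* Because of the random signs, the complex inner product of $v_g$ and $v_{g'}$ has second moment $1/d$ for $g\ne g'$. So $\mathbb E\|VV^T-I\|_F^2\le k^2/(2d)$, and Markov's inequality gives the first assertion.

We have $A=YV$ for a deterministic matrix $Y$, and $Y^TY\to(n/k)I$ as $\iota\to0$. This gives the bound on $\sigma_k$ for small $\iota$.

Multiplication by $\chi_{gj}\mathsf e(\psi_i)$ preserves the grid. Up to this factor, the unrounded entry of row $(g,i)$, in grid units, is $R\,\mathsf e(\vartheta_{gj}-b(i)\iota)$. If the block of $i$ is not partly raised, then for small $\iota$ its unique nearest grid point is $\zeta_{\lambda_i^{gj}}$.

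If the block is partly raised in pass $l$, the angle equals $\theta_l$ and $\lambda_i^{gj}\in\{l-1,l\}$. The error is then at most $1/2$ in each real coordinate. For $h=1$ no block is ever partly raised. For $h\ge2$, a column has at most $K(2h-1)<kh\le\tau$ such entries. ∎

**Decoding.** Given a projection $\Pi$, let $\hat v_g=\sqrt2\,\Pi(\varphi_g,0)$. Let $\hat v_{gj}$ be complex coordinate $j$ in its second half. Define $f_{gj}$ as the real part of $\sqrt{2D}\,\chi_{gj}\,\mathsf e(-\theta_0)\,\hat v_{gj}$, clipped to $[-1,1]$.

**Claim 5.3.** On the event of Claim 5.2, if $\Pi$ is $0.001$-useful for $X$, then some $g$ satisfies
$$\sum_j|f_{gj}-\cos(\vartheta_{gj}-\theta_0)|\le0.2D.$$

*Proof.* Let $\Pi_V$ project onto the row space of $V$. Usefulness, applied with $\Pi'=\Pi_V$, gives $\|(I-\Pi)X^T\|_F^2\le(\gamma^2/4+0.001)n$. Hence $\|(I-\Pi)A^T\|_F\le0.033\sqrt n$. Both projections have rank $k$, so
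$$\|\Pi-\Pi_V\|_F^2=2\|(I-\Pi)\Pi_V\|_F^2\le\frac{2(0.033)^2n}{\sigma_k^2(A)}\le0.0025k\le0.0075K.$$
The vectors $(\varphi_g,0)$ are orthonormal. So for some $g$, the vector $\hat v_g$ is within $\sqrt{0.015}$ of $\sqrt2\,\Pi_V(\varphi_g,0)$.

The vector $\sqrt2\,V(\varphi_g,0)$ is the standard basis vector indexing the row $v_g$. Since $\Pi_V=V^T(VV^T)^{-1}V$,
$$\|\sqrt2\,\Pi_V(\varphi_g,0)-v_g\|\le\|V\|\cdot\|(VV^T)^{-1}-I\|\le0.011.$$
Thus $\|\hat v_g-v_g\|\le0.14$. Decoding $v_g$ itself would give exactly $\cos(\vartheta_{gj}-\theta_0)$. By Cauchy–Schwarz, the sum in the claim is at most $\sqrt D\cdot\sqrt{2D}\cdot0.14\le0.2D$. ∎

*Proof of Theorem 1.6.* Run the mechanism on the hard instance, and put $T_{gi}=\sum_jf_{gj}s_i(\lambda^{gj})$.

By Hoeffding's inequality, with probability at least $0.99$ every group $g$ has at least $0.6D$ columns with $\mathrm{end}(\lambda^{gj})\ne0$. On these columns, $\cos(\vartheta_{gj}-\theta_0)=\mathrm{end}(\lambda^{gj})$. By Claims 5.2 and 5.3, with probability at least $0.08$ some $g$ has
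$$\sum_iT_{gi}=3\sum_jf_{gj}\,\mathrm{end}(\lambda^{gj})\ge3(0.6-0.2)D\ge D.$$
Hence some fixed pair $(g,i)$ has $\Pr[T_{gi}\ge D/m]\ge0.08/n$.

Replace row $(g,i)$ of the input by a fixed grid vector, and let $T_{gi}'$ be the resulting statistic. Applying privacy for each value of the level vectors and signs,
$$\Pr[T_{gi}'\ge D/m]\ge\frac1e\Big(\frac{0.08}n-\frac1{50n}\Big)\ge\frac1{50n}.$$

The modified input and the decoding depend on group $g$'s level vectors only through $(\lambda_{-i}^{gj})_j$. So Lemma 5.1 applies. With $N\le6/\gamma$, it gives
$$m^3\ln^2n=\Omega(h\gamma^2d).$$

If $h<m$, then $h\ge(k+\tau)/(3k)$. If $h=m$, then $m\ln n=\Omega(\gamma\sqrt d)$, and $\gamma\sqrt d\ge\tau\ge(k+\tau)/(2k)$. In both cases
$$(m\ln n)^3=\Omega\Big(\frac{k+\tau}k\,\gamma^2d\Big).$$
Substituting $m=2n/k$ proves the theorem. ∎

### 5.3 One-Bit Data

*Proof of Theorem 1.7.* We may assume that $d$ exceeds a large constant, since otherwise the bound is trivial. Use Lemma 5.1 with $N=1$, $m=n$, $D=d$ and $h=\min\{n,\max\{1,\lfloor\tau/2\rfloor\}\}$.

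Set $z_i^j=1-2\lambda_i^j$ and $A_i^j=b(i)-\vartheta_j$. Here $\vartheta_j=b$ if block $b$ is partly raised. Otherwise $\vartheta_j=b+\frac12$, where $b\ge0$ is the number of raised blocks. The matrix $A$ has rank at most $2$, and $z_i^jA_i^j>0$ outside the partly raised block. Such a block exists only if $h\ge2$, and then it has at most $2h-1<\tau$ rows. So the dataset is $(2,\tau)$-one-bit.

Let $f$ be $\sqrt d$ times the mechanism's output, clipped to $[-1,1]^d$. On success, $\sum_j|f_j-\frac1n\sum_iz_i^j|\le0.1d$. Whenever $\mathrm{end}(\lambda^j)\ne0$, the average of column $j$ equals $\mathrm{end}(\lambda^j)$. With probability at least $0.99$ there are at least $0.6d$ such columns. Thus $\sum_i\sum_jf_js_i(\lambda^j)\ge d$ with probability at least $0.08$.

The row-replacement argument above now gives $n^3\ln^2n=\Omega(hd)$. Either $h\ge\tau/3$, or $h=n$ and $n\ln n=\Omega(\sqrt d)$. Since $\tau\le\sqrt d$, both cases yield $n\ln n=\Omega((\tau d)^{1/3})$. ∎
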